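# Nonparametric regression on the discounted past of a stationary process without smoothness assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel regression on the entire history of a time series requires a distance between histories, and a common choice discounts the lags geometrically. We ask whether the resulting estimator needs any smoothness of the regression function. We show that it does not when the process is stationary with finite variance and finite differential entropy rate. The law of the history then satisfies the Lebesgue differentiation theorem in probability, for every discount factor and every function in $L^q$, $q>1$. This needs no Gaussianity, ergodicity or regularity of densities. Consistency follows under polynomial moment contraction. The entropy condition is sharp: in an explicit family of iid processes with densities, consistency holds if and only if the entropy is finite. The same family shows that, unlike in the Gaussian case, differentiation can hold in probability and fail almost everywhere.

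## 1 Introduction

Monitoring networks accumulate long records. A simple way to predict from them is to find earlier times at which the history resembled the present one, and to average what happened next. Roy, Deb, Karmakar and Roy (2026) do this for air pollution at 38 stations in Delhi. Their covariate contains all past measurements, and they compare histories by an $\ell^2$ distance with geometrically discounted lags. After expansion in a spatial basis, their model for each coefficient takes the form

$$Y_t=\mu(X_t)+\eta_t,\qquad X_t=(Z_t,Z_{t-1},\dots),\tag{1}$$

where $Z_t\in\mathbb R^d$ collects the measurements from one timepoint. Their theory treats $X_t$ as an abstract infinite-dimensional covariate and imposes a Lipschitz condition.

In finite dimensions, consistency needs no such condition, because ball averages of any integrable function converge to that function. In infinite dimensions this can fail. The neighbours of a typical point may all be very close to it and still lie, almost all of them, in a set of small probability.

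The covariate in (1) has a structure that an abstract covariate lacks. Moving a measurement one step into the past has the same effect on the distance as rescaling it, and stationarity makes this move harmless in distribution. We ask whether this structure restores consistency for arbitrary measurable $\mu$. It does when the entropy rate is finite, whereas stationarity alone, and even independence, are not enough.

### 1.1 Existing literature and our contribution

Distribution-free consistency in $\mathbb R^d$ goes back to Stone (1977) and Devroye and Wagner (1980). Kernel regression on an infinite past was studied by Linton and Sancetta (2009) and by Hong and Linton (2020), the latter assuming continuity of $\mu$. Other estimators, based on quantized patterns, forecast general stationary ergodic series consistently (Morvai, Yakowitz and Algoet, 1997). Our question concerns the ordinary kernel estimator.

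For the link between local averaging and differentiation of measures, see Cérou and Guyader (2006) and Györfi et al. (2026). In Hilbert space the developed theory concerns Gaussian measures. Preiss (1981) and Preiss, Riss and Tišer (2021) gave counterexamples. Preiss and Tišer (1982) proved convergence in measure for geometrically decaying eigenvalues, and Tišer (1988) proved almost everywhere convergence under faster decay.

The closest work is Wang et al. (2026, Theorems D and E). They show that, for a Gaussian measure, differentiation of sets in measure and almost everywhere are both equivalent to having boundedly many covariance eigenvalues in each interval $(t,2t]$. In particular, polynomial lag weights fail even for Gaussian white noise. We know of no earlier differentiation theorem for a general class of non-Gaussian, continuous-valued histories. Our contributions are the following.

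- (a) We prove such a theorem for every stationary process with finite variance and finite entropy rate.
- (b) We deduce consistency of the kernel estimator for explicit bandwidths, without continuity of $\mu$ or any assumption on small-ball probabilities.
- (c) We show that the entropy condition and the mode of convergence are both sharp.

Sections 2 and 3 give the setting and the positive results, Section 4 gives the examples, and Section 5 concludes. All proofs are in the supplementary material.

### 1.2 Notations

We write $\mathsf H$ for differential entropy, $\mathsf I$ for Fisher information and $|\cdot|$ for the Euclidean norm. On $\mathbb R^m$, $\gamma_s$ is the $N(0,sI)$ density, $\mathsf G$ is an independent standard normal vector, and $k_R$ is the uniform density on the centred ball of radius $R$. Positive constants $c,C$ may change between lines. They may depend on the law of the process and on fixed parameters, but never on the radius, the sample size or $m$.

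## 2 Nonparametric estimation

### 2.1 Mathematical framework

Fix a discount factor $\theta\in(0,1)$. Let $\chi$ be the Hilbert space of sequences $x=(x_0,x_1,\dots)$ in $\mathbb R^d$ with

$$\|x\|^2=\sum_{l\ge0}\theta^{2l}|x_l|^2<\infty .$$

Let $\nu$ be the law of $X_0$, and let $X$ be a query with law $\nu$, independent of the sample. For the closed ball $B(x,r)$, put

$$\phi_x(r)=\nu(B(x,r)),\qquad \mathcal A_rf(x)=\frac1{\phi_x(r)}\int_{B(x,r)}f\,d\nu .$$

Our main assumption is the following.

**(A1)** The process $(Z_t)_{t\in\mathbb Z}$ is strictly stationary, $\mathbb E|Z_0|^2<\infty$, its finite blocks have densities, and
$$\bar{\mathsf H}:=\inf_n\mathsf H(Z_0\mid Z_{-1},\dots,Z_{-n})>-\infty .$$

For example, (A1) holds for any square-integrable stationary signal observed with independent iid noise of finite variance and finite entropy. For an iid sequence with finite variance and density $p$, it says that $\int p\log p<\infty$.

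### 2.2 Estimation methodology

We use the estimator

$$\hat\mu_n(x)=\frac{\sum_{t=1}^nK(\|X_t-x\|/h_n)\,Y_t}{\sum_{t=1}^nK(\|X_t-x\|/h_n)},\qquad \frac00:=0 .\tag{2}$$

The next assumption concerns the response. The one after it is the polynomial moment contraction condition of Roy et al. (2026), stated through the dependence measure of Wu (2005).

**(A2)** There is a filtration $(\mathcal F_t)$ for which $X_t$ and $\eta_{t-1}$ are $\mathcal F_t$-measurable, $\mathbb E(\eta_t\mid\mathcal F_t)=0$ and $\mathbb E(\eta_t^2\mid\mathcal F_t)\le\sigma^2(X_t)$. The Borel functions $\mu$ and $\sigma\ge0$ belong to $L^q(\nu)$ for some $q>1$.

**(A3)** We have $X_t=\Psi(\dots,e_{t-1},e_t)$ with iid $e_t$. If $X_0^{(j)}$ is obtained by replacing $e_{-j}$ with an independent copy, then $(\mathbb E\|X_0-X_0^{(j)}\|^2)^{1/2}\le Cj^{-\tau}$ for some $\tau>1$.

### 2.3 Choice of the kernel and the bandwidth

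The kernel is of type I, that is, $C_1\mathbf 1_{[0,1]}\le K\le C_2\mathbf 1_{[0,1]}$ with $C_1>0$. For the bandwidth we assume:

**(A4)** $h_n\to0$ and $\limsup a_n<\tau/(\tau+1)$, where
$$a_n=\frac{d\,\log^2h_n}{2\log(1/\theta)\log n}.$$

The choice $h_n=1/\log n$ satisfies (A4) for all $d$, $\theta$ and $\tau$.

## 3 Asymptotic properties

### 3.1 Local averages over discounted histories

The main result uses no dependence condition. It gives a domination inequality of Stone's type outside a small set of queries.

**Theorem 1.** *Assume (A1), and let $q>1$ and $\alpha>0$. There are constants $C,r_0$ and Borel sets $G_r$ with $\nu(G_r)\ge1-\alpha$ such that*

$$\int_{G_r}\mathcal A_r|f|\,d\nu\le C\|f\|_{L^q(\nu)}\qquad\text{for all } r<r_0,\ f\in L^q(\nu).\tag{3}$$

*Consequently, for every $f\in L^q(\nu)$,*

$$\frac1{\phi_X(r)}\int_{B(X,r)}|f(y)-f(X)|\,\nu(dy)\xrightarrow{\ \mathbb P\ }0\qquad(r\to0).\tag{4}$$

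A ball of radius $r$ constrains about $L=\log(1/r)/\log(1/\theta)$ lags, each at a different resolution. Refining all these resolutions by the factor $\theta$ is a shift in time. The resulting change in entropy therefore telescopes, and stays bounded however large $L$ is. The proof turns this bound into a dimension-free inequality for Gaussian averages, and then transfers it to balls.

The same argument determines the small-ball probability at a typical history. See Dembo and Kontoyiannis (2002) for related results on undiscounted blocks.

**Proposition 1.** *Assume (A1), and put $r^-=r\{1-1/\log(1/r)\}$. As $r\to0$,*

$$\frac{-\log\phi_X(r)}{\log^2r}\xrightarrow{\ \mathbb P\ }\frac d{2\log(1/\theta)},\qquad \frac{\phi_X(r)}{\phi_X(r^-)}=O_{\mathbb P}(1).$$

### 3.2 Consistency of the estimator of mean

**Theorem 2.** *Under (A1)–(A4), $\hat\mu_n(X)-\mu(X)\to0$ in probability.*

By Proposition 1, the ball $B(X,h_n)$ is empty with probability tending to one if $\liminf a_n>1$. Thus (A4) gives the correct threshold when (A3) holds for every $\tau$. For comparison, the condition $nh_n^2\phi_x^2(h_n)\to\infty$ of Roy et al. (2026) forces $\limsup a_n\le1/2$ at typical histories.

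In an autoregression, the noise itself supplies the entropy condition.

**Corollary 1.** *Let $Z_{t+1}=\mu(X_t)+\sigma(X_t)\epsilon_{t+1}$ be a real stationary process with finite variance that satisfies (A3). Suppose that the $\epsilon_t$ are iid with mean zero, variance one and finite entropy, that $\epsilon_{t+1}$ is independent of $X_t$, and that $\mathbb E\log\sigma(X_0)>-\infty$. Under (A4), the estimator with $Y_t=Z_{t+1}$ is consistent in the sense of Theorem 2, whatever the Borel functions $\mu$ and $\sigma>0$.*

Indeed, $\bar{\mathsf H}\ge\mathsf H(\epsilon_0)+\mathbb E\log\sigma(X_0)$, and (A2) holds with $q=2$.

## 4 An example: sharpness of the entropy condition

Let $N$ be a random nonnegative integer with $\pi_j=\mathbb P(N=j)$ and $\pi_0>0$. Let $\mathcal C_j$ be the $j$th stage of the middle-thirds Cantor construction, so that $\mathcal C_0=[0,1]$. Take $Z_t$ iid with density

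$$p=\sum_{j\ge0}\pi_j(3/2)^j\mathbf 1_{\mathcal C_j}.\tag{5}$$

In words, the first $N$ ternary digits of a measurement avoid the value 1, and the others are uniform. Condition (A3) holds for every $\tau$.

**Theorem 3.** *Fix any $\theta\in(0,1)$ and any type-I kernel.*

*(a) The following are equivalent:*

- *(i) $\mathbb EN<\infty$;*
- *(ii) $\int p\log p<\infty$;*
- *(iii) $\mathcal A_r\mathbf 1_A(X)\to\mathbf 1_A(X)$ in probability for every Borel set $A$;*
- *(iv) $\hat\mu_n(X)\to\mathbf 1_A(X)$ in probability for every noiseless response $Y_t=\mathbf 1_A(X_t)$ and every bandwidth satisfying (A4).*

*(b) Suppose that $\mathbb E\min(N,k)/\log k\to\infty$. For every $\alpha>0$ there is a Borel set $A$ with $\nu(A)\ge1-\alpha$ such that, for $Y_t=\mathbf 1_A(X_t)$, we have $\hat\mu_n(X)\to0$ in probability for every sequence $h_n\to0$.*

*(c) If $\mathbb P(N\ge k)=(k+1)^{-2}$, then (A1) holds, but for some Borel set $A$ the convergence $\mathcal A_r\mathbf 1_A(x)\to\mathbf 1_A(x)$ fails on a set of positive $\nu$-measure.*

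Let $\Phi\ge0$ be convex, with $\Phi(0)=0$ and $\Phi(u)=o(u\log u)$ at infinity. Then
$$\int\Phi(p)\le\sum_j\pi_j(2/3)^j\Phi((3/2)^j),$$
and the coefficient of $\pi_j$ is $o(j)$. We can therefore make this sum finite while $\mathbb EN=\infty$. So no weaker condition of the form $\int\Phi(p)<\infty$ can replace finite entropy in Theorems 1 and 2.

## 5 Conclusion

With geometric discounting, a finite entropy rate removes the need for smoothness in kernel regression on an infinite past. Without it, the estimator can return 0 for every vanishing bandwidth when the noiseless response equals 1 with probability 0.99.

We have proved necessity of (A1) only within the family (5), and do not characterize all processes satisfying (4). The endpoint $q=1$ is also left open. The responses in (1) are taken as observed, so the spatial discretization error studied by Roy et al. (2026) is a separate matter.

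# Supplementary material

## S.1 Auxiliary results

We assume (A1) throughout this section. We use de Bruijn's identity (Stam, 1959): if $U$ has finite variance and $\beta$ is an independent standard Brownian motion, then

$$2\frac d{dv}\mathsf H(U+\beta(v))=\mathsf I(U+\beta(v))=v^{-2}\,\mathbb E\big|\mathbb E\{\beta(v)\mid U+\beta(v)\}\big|^2,\tag{S.1}$$

and this quantity is nonincreasing in $v>0$.

### S.1.1 The telescoping bound

Let $\beta_i$, $i\in\mathbb Z$, be independent standard Brownian motions in $\mathbb R^d$, independent of $(Z_t)$. Define

$$W_i(v)=\theta^{-i}Z_i+\beta_i(v),\qquad \mathcal G_v=\sigma\{W_i(u):u\ge v,\ i\in\mathbb Z\},\qquad b_i(v)=v^{-1}\mathbb E\{\beta_i(v)\mid\mathcal G_v\}.$$

By independence of increments, conditioning on $(W_j(v))_{j\in\mathbb Z}$ gives the same $b_i(v)$. The Brownian bridge formula gives

$$\mathbb E\{\beta_i(u)\mid\mathcal G_v\}=u\,b_i(v),\qquad u\le v.\tag{S.2}$$

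Thus $b_i(v)$ is a martingale as $v$ decreases. We use the usual augmentation of the filtration and regular versions. Put

$$J(v)=\int_v^1\sum_{i\ge1}|b_i(u)|^2\,du,\qquad 0<v\le1 .$$

**Lemma 1.** *We have $\mathbb EJ(v)\le C\{1+\log(1/v)\}$, and $J(v)=o(\log(1/v))$ almost surely as $v\to0$.*

*Proof.* Write $W_I=(W_i)_{i\in I}$ for an integer interval $I$. Apply (S.1) to $W_{[-n,L]}$ and to $W_{[-n,0]}$ and subtract. By Jensen's inequality, each index $i\le0$ contributes a nonnegative amount to the difference. Hence

$$2\frac d{dv}\mathsf H\big(W_{[1,L]}(v)\mid W_{[-n,0]}(v)\big)\ge v^{-2}\sum_{i=1}^L\mathbb E\big|\mathbb E\{\beta_i(v)\mid W_{[-n,L]}(v)\}\big|^2.\tag{S.3}$$

Let $V_i=\theta^iW_i(1)=Z_i+\theta^i\beta_i(1)$. By stationarity, $(\theta^iW_i(\theta^2))_i$ has the law of $(V_{i+1})_i$. The increase of the conditional entropy in (S.3) from $v=\theta^2$ to $v=1$ is therefore

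$$\begin{aligned}
&\mathsf H(V_{[1,L]}\mid V_{[-n,0]})-\mathsf H(V_{[2,L+1]}\mid V_{[1-n,1]})\\
&\qquad\le\mathsf H(V_{[1,L]}\mid V_{[-n,0]})-\mathsf H(V_{[2,L+1]}\mid V_{[-n,1]})\\
&\qquad=\mathsf H(V_1\mid V_{[-n,0]})-\mathsf H(V_{L+1}\mid V_{[-n,L]})\ \le\ \mathsf H(V_1)-\bar{\mathsf H}.
\end{aligned}$$

The equality is the chain rule. For the last inequality, condition the subtracted entropy on the Brownian motions as well.

Put $A_i=\int_{\theta^2}^1|b_i(v)|^2dv$. Integrate (S.3) and let $n,L\to\infty$. Martingale convergence and Fatou's lemma give

$$\sum_{i\ge1}\mathbb EA_i\le2\{\mathsf H(V_1)-\bar{\mathsf H}\}<\infty .$$

The map
$$\mathsf T:(Z_i,\beta_i(\cdot))_i\mapsto(Z_{i-1},\theta^{-1}\beta_{i-1}(\theta^2\,\cdot))_i$$
preserves the joint law, and $b_i(v)\circ\mathsf T=\theta\,b_{i-1}(\theta^2v)$. Therefore

$$J(\theta^{2n})=\sum_{k=0}^{n-1}\Big(\sum_{i>k}A_i\Big)\circ\mathsf T^k .$$

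Taking expectations proves the first claim. Let $\mathcal I$ be the invariant $\sigma$-field of $\mathsf T$. For each $j$, Birkhoff's theorem gives
$$\limsup_nJ(\theta^{2n})/n\le\mathbb E\Big(\sum_{i>j}A_i\ \Big|\ \mathcal I\Big)\quad\text{almost surely}.$$
The right side decreases to zero as $j\to\infty$. Since $J$ is monotone, the second claim follows. ∎

### S.1.2 A dimension-free trace inequality

A *window* is a pair $(L,\lambda)$ with $L\ge1$ and $1\le\lambda\le1/\theta$. Given a window, put $m=dL$ and

$$\xi(s)=\big(\lambda W_i(s/\lambda^2)\big)_{i=1}^L,\qquad b(s)=\big(\lambda^{-1}b_i(s/\lambda^2)\big)_{i=1}^L .$$

Then $\xi(s)$ is a standard Brownian motion in $\mathbb R^m$ started from $\xi=(\lambda\theta^{-i}Z_i)_{i=1}^L$. Let $p_s$ be its density, so that $p_s=\gamma_s*p_0$.

We have $\int_s^1|b|^2\le J(\theta^2s)$ and $\mathsf I(\xi(s))\le\mathbb E|b(s)|^2$. Lemma 1, (S.1) and the monotonicity of Fisher information give, uniformly over windows,

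$$\mathsf H(\xi(2))-\mathsf H(\xi(s))\le C\{1+\log(1/s)\},\qquad0<s\le1.\tag{S.4}$$

Norms of functions on $\mathbb R^m$ refer to Lebesgue measure. Define the modulus
$$\Omega_f(s)=\mathbb E\|f(\cdot+\sqrt s\,\mathsf G)-f\|_1 .$$

**Lemma 2.** *Given $\alpha,\varepsilon>0$, there is a constant $C$ with the following property. For every window there is a Borel set $\Gamma\subset\mathbb R^m$ with $\mathbb P(\xi\in\Gamma)\ge1-\alpha$ such that every continuous integrable $f$ satisfies*

$$\mathbb E\Big[\mathbf 1_\Gamma(\xi)\frac{|f(\xi)|}{p_1(\xi)}\Big]\le C\Big\{\|f\|_1+\sum_{k\ge1}2^{\varepsilon k}\,\Omega_f(2^{-k})\Big\}.$$

*Proof.* We reverse time and remove the drift, in the manner of Föllmer (1985). By (S.2),

$$M_t=\xi(1-t)-\xi(1)+\int_{1-t}^1b(s)\,ds,\qquad0\le t<1,$$

is a continuous martingale in the filtration $\mathcal G_{(1-t)/\lambda^2}$. Its quadratic covariation is $tI$, so it is a Brownian motion. Let

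$$\mathcal L^\pm_t=\exp\Big\{\pm\int_0^tb(1-u)\cdot dM_u-\frac12\int_{1-t}^1|b(s)|^2ds\Big\}.$$

Stop the drift when $\int_{1-t}^1|b|^2$ reaches a given level, apply Girsanov's theorem, and let the level tend to infinity. For $t<1$ and every nonnegative path functional $\Theta$, this gives

$$\mathbb E\big[\mathcal L_t^+\,\Theta\big((\xi(1-u))_{u\le t}\big)\big]\le\mathbb E\,\Theta\big((\xi(1)+\tilde\beta(u))_{u\le t}\big),\tag{S.5}$$

where $\tilde\beta$ is an independent standard Brownian motion.

Put $\Lambda=p_1(\xi(1))$. We record three facts.

1. The process $\mathcal L^-$ is a nonnegative supermartingale, so $\mathbb P(\sup_t\mathcal L^-_t>T)\le1/T$.
2. The variable $\sup_{0<s\le1}s^\varepsilon e^{J(\theta^2s)}$ does not depend on the window, and is almost surely finite by Lemma 1.
3. Both $\Lambda/p_{1/2}(\xi(1/2))$ and $p_{1/2}(\xi(1/2))/p_1(\xi)$ have expectation one.

Also, $1/\mathcal L^+_{1-s}=\mathcal L^-_{1-s}\exp(\int_s^1|b|^2)$. Hence there is an event $\Gamma_0$ of probability at least $1-\alpha/2$ on which

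$$\frac1{p_1(\xi)}\le Cs^{-\varepsilon}\,\frac{\mathcal L^+_{1-s}}{\Lambda}\qquad\text{for all }0<s\le1,\tag{S.6}$$

with $C$ independent of the window. On the right side of (S.5), the factor $1/\Lambda$ turns the law of $\xi(1)$ into Lebesgue measure. So (S.5) and (S.6) give

$$\mathbb E\Big[\mathbf 1_{\Gamma_0}\frac{|f(\xi(1))|}{p_1(\xi)}\Big]\le C\|f\|_1,\qquad
\mathbb E\Big[\mathbf 1_{\Gamma_0}\frac{|f(\xi(2^{-k}))-f(\xi(2^{1-k}))|}{p_1(\xi)}\Big]\le C2^{\varepsilon k}\Omega_f(2^{-k}).$$

Sum these bounds, using $f(\xi(2^{-k}))\to f(\xi)$. Finally, take $\Gamma=\{x:\mathbb P(\Gamma_0\mid\xi=x)\ge1/2\}$. ∎

### S.1.3 From Gaussian averages to balls

Ciccone and Wróbel (2025) showed that ball and Gaussian averages become close on $L^2$ in high dimension. We need an $L^1$ version, with entropy controlling the loss. In this subsection, $m$ exceeds an absolute constant and $|R^2-m|\le\sqrt m$.

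**Lemma 3.** *Let $\zeta\in\mathbb R^m$ have density $\rho$, finite variance and finite entropy. If $0\le F\le\rho$, then*

$$\|(k_R-\gamma_1)*F\|_1\le Cm^{-1/4}\{1+\mathsf H(\zeta+\mathsf G)-\mathsf H(\zeta)\}.$$

*Proof.* Put $y_0=m^{-1/4}$ and, in this proof only, define $q$ by $1-1/q=y_0$.

*Step 1: an operator bound.* We show that

$$\|(k_R-\gamma_1)*f\|_q\le Cm^{-1/4}\|f\|_q .\tag{S.7}$$

Let $P_z$ be convolution with $(2\pi z)^{-m/2}e^{-|x|^2/(2z)}$, for $\operatorname{Re}z>0$, and put $z(y)=1/(1+iy)$. Laplace inversion gives, for $|x|\ne R$,

$$\mathbf 1\{|x|<R\}=\frac1{2\pi}\int_{-\infty}^\infty\frac{e^{(1+iy)(R^2-|x|^2)/2}}{1+iy}\,dy .$$

The symmetric partial integrals are bounded by a multiple of $e^{-|x|^2/2}$, so they converge in $L^1$. Consequently, convolution with $k_R$ equals $\int w(y)P_{z(y)}\,dy$ as an operator on $L^2$, where

$$w(y)=\frac{\Gamma(m/2+1)}{2\pi(R^2/2)^{m/2}}\;\frac{e^{(1+iy)R^2/2}}{(1+iy)^{m/2+1}}$$

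and $\Gamma(\cdot)$ is the gamma function. Laplace inversion also gives $\int w=1$. Stirling's formula gives
$$|w(y)|\le C\sqrt m\,(1+y^2)^{-m/4-1/2}.$$

In the sector $|\arg z|<\pi(1-1/q)$, the operators $P_z$ are contractions on $L^q$ and analytic in $z$. This is Stein's interpolation between $L^1$ and $L^2$ (Stein, 1970, Chapter III, §2). The sector contains the disc $|z-1|<2y_0$. Schwarz's lemma then gives $\|P_{z(y)}-P_1\|_{q\to q}\le|y|/y_0$ for $|y|\le y_0$. Hence

$$\Big\|\int_{|y|\le y_0}w(y)(P_{z(y)}-P_1)\,dy\Big\|_{q\to q}\le y_0^{-1}\int|y\,w(y)|\,dy\le Cm^{-1/4}.$$

Next, $\int_{|y|>y_0}|w|\le C\sqrt m\,e^{-c\sqrt m}$. The same bound holds for the $L^2$ norm of the remainder
$$\mathcal R=\int_{|y|>y_0}w(y)P_{z(y)}\,dy .$$
Write $\mathcal R$ as convolution with $k_R$ minus the integral over $|y|\le y_0$. Since $\|P_{z(y)}\|_{1\to1}=(1+y^2)^{m/4}$, we get $\|\mathcal R\|_{1\to1}\le C\sqrt m$. The Riesz–Thorin theorem yields $\|\mathcal R\|_{q\to q}\le C\sqrt m\,e^{-cm^{1/4}}$. These bounds prove (S.7).

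*Step 2: level sets.* Put $D=m^{1/4}$. For $j\in\mathbb Z$, let $F_j$ and $\rho_j$ be the restrictions of $F$ and $\rho$ to $\{e^j\le\rho<e^{j+1}\}$. The set $S_j=\{\gamma_1*\rho_j>e^{j-D}\}$ has volume at most $e^{D-j}\|\rho_j\|_1$. By Hölder's inequality and (S.7),

$$\int_{S_j}|(k_R-\gamma_1)*F_j|\le Cm^{-1/4}\,e^{(j+1)y_0}\|\rho_j\|_1^{1/q}\big(e^{D-j}\|\rho_j\|_1\big)^{y_0}\le Cm^{-1/4}\|\rho_j\|_1 .$$

The function $(k_R-\gamma_1)*F_j$ has integral zero, so its $L^1$ norm is twice that of its negative part. Summing over $j$,

$$\|(k_R-\gamma_1)*F\|_1\le Cm^{-1/4}+2\int\sum_j\mathbf 1_{S_j^c}(x)\,(\gamma_1*\rho_j)(x)\,dx .$$

At each $x$, the terms with $j\le\log(\gamma_1*\rho)(x)+D/2$ sum to at most $2e^{-D/2}(\gamma_1*\rho)(x)$. The other terms have total integral at most $\mathbb P(\Delta>D/2)$, where

$$\Delta=\log\rho(\zeta)-\log(\gamma_1*\rho)(\zeta+\mathsf G).$$

Now $\mathbb E\Delta=\mathsf H(\zeta+\mathsf G)-\mathsf H(\zeta)$ and $\mathbb E\Delta^-\le\mathbb Ee^{-\Delta}\le1$. Markov's inequality for $\Delta^+$ completes the proof. ∎

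**Lemma 4.** *Uniformly over windows, functions $0\le F\le p_0$ and $0<s\le1$,*

$$\|(k_R-\gamma_1)*F\|_1\le Cm^{-1/5},\qquad\Omega_{\gamma_1*F}(s)+\Omega_{k_R*F}(s)\le Cs^{1/10}.$$

*Proof.* A function of bounded variation satisfies $\|f(\cdot+z)-f\|_1\le\int|z\cdot\nabla f|$, and hence $\Omega_f(s)\le\sqrt s\int|\nabla f|$. The total variation of $k_R$ is $m/R$, and that of $\gamma_1$ is at most $\sqrt m$. Thus

$$\Omega_{k_R}(s)+\Omega_{\gamma_1}(s)\le C\sqrt{sm}.\tag{S.8}$$

With $s_0=m^{-2}$, replacing $F$ by $\gamma_{s_0}*F\le p_{s_0}$ therefore changes $(k_R-\gamma_1)*F$ by at most $Cm^{-1/2}$ in $L^1$. Lemma 3 with $\zeta=\xi(s_0)$, together with (S.4), gives the bound $Cm^{-1/4}\log m$. This proves the first claim.

Let $\iota$ be a Bernoulli variable with $\mathbb P(\iota=1\mid\xi)=F(\xi)/p_0(\xi)$, generated independently of the Brownian motions. Apply the Cauchy–Schwarz inequality, and then (S.1) conditionally on $\iota$:

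$$\begin{aligned}
\|\nabla(\gamma_1*F)\|_1^2\le\mathsf I(\xi(1)\mid\iota)&\le4\{\mathsf H(\xi(1)\mid\iota)-\mathsf H(\xi(1/2)\mid\iota)\}\\
&\le4\{\mathsf H(\xi(1))-\mathsf H(\xi(1/2))+\log2\}\le C .
\end{aligned}$$

Hence $\Omega_{\gamma_1*F}(s)\le C\sqrt s$. If $s\ge m^{-2}$, the first claim gives $\Omega_{k_R*F}(s)\le C\sqrt s+Cm^{-1/5}\le Cs^{1/10}$. If $s<m^{-2}$, then (S.8) gives $\Omega_{k_R*F}(s)\le Cs^{1/4}$. ∎

## S.2 Proofs of the results

### S.2.1 Proof of Theorem 1

Choose $\kappa\in(0,1)$ with $q(1-\kappa)>1$, and apply Lemma 2 with $\varepsilon=\kappa/20$. Since $\Omega_f\le2\|f\|_1$, every continuous integrable $f$ with $\Omega_f(s)\le Cs^{1/10}$ satisfies $\Omega_f(s)\le C\|f\|_1^{1-\kappa}s^{\kappa/10}$. For such $f$,

$$\mathbb E\big[\mathbf 1_\Gamma(\xi)|f(\xi)|/p_1(\xi)\big]\le C\|f\|_1^{1-\kappa}.\tag{S.9}$$

The convolutions in Lemma 4 are continuous, so (S.9) applies to them and to sums and differences of up to three of them.

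For every small $r$ there is a window with $r^2=m\theta^{2L}/\lambda^2$, because the intervals $[dL\theta^{2L+2},dL\theta^{2L}]$ overlap for consecutive large $L$. Here $L\sim\log(1/r)/\log(1/\theta)$. For $x\in\chi$, put

$$x'=(\lambda\theta^{-i}x_{L-i})_{i=1}^L\in\mathbb R^m,\qquad x''=(x_L,x_{L+1},\dots)\in\chi .$$

Under $\nu$, $x'$ has the law of $\xi$ and $x''$ has law $\nu$. Moreover,

$$m\|x-y\|^2/r^2=|x'-y'|^2+\lambda^2\|x''-y''\|^2 .$$

For a Borel set $A\subset\chi$, let $F_A\le p_0$ be the density of the image of $\nu|_A$ under $y\mapsto y'$. Let $\omega_R$ be the volume of the ball of radius $R$ in $\mathbb R^m$. Then

$$\nu(A\cap B(x,r))\le\omega_{\sqrt m}\,(k_{\sqrt m}*F_A)(x').\tag{S.10}$$

We now bound the denominator from below. There is a constant $C_0$ with $m(r^-/r)^2\ge m-C_0$. For $T>0$, let
$$E=\{x:\lambda\|x''\|>T\},\qquad R^2=m-C_0-4T^2 .$$
Then $\nu(E)\le CT^{-2}$, and for $x\notin E$,

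$$\phi_x(r^-)\ge\omega_R\,\{k_R*(p_0-F_E)\}(x')=\omega_R\{p_1(x')-f(x')\},$$

where $f=(\gamma_1-k_R)*p_0+k_R*F_E$. Once $\sqrt m\ge C_0+4T^2$, Lemma 4 gives $\|f\|_1\le Cm^{-1/5}+CT^{-2}$, and (S.9) applies with a constant independent of $T$.

Choose $T$ large and then $r_0$ small. By Markov's inequality, for $r<r_0$ the set

$$G_r=\{x\notin E:\ x'\in\Gamma,\ |f(x')|\le p_1(x')/2\}$$

has measure at least $1-3\alpha$. The ratio $\omega_R/\omega_{\sqrt m}=(R^2/m)^{m/2}$ is bounded below, so

$$\phi_x(r^-)\ge c\,\omega_{\sqrt m}\,p_1(x'),\qquad x\in G_r.\tag{S.11}$$

Combining (S.9)–(S.11), we obtain for every Borel set $A$

$$\int_{G_r}\frac{\nu(A\cap B(x,r))}{\phi_x(r^-)}\,\nu(dx)\le C\,\nu(A)^{1-\kappa}.\tag{S.12}$$

Now let $f\in L^q(\nu)$. Apply (S.12) to the sets $\{|f|>u\}$ and integrate over $u$. Since $q(1-\kappa)>1$,

$$\int_{G_r}\mathcal A_r|f|\,d\nu\le C\int_0^\infty\nu(|f|>u)^{1-\kappa}du\le C\|f\|_{L^q(\nu)}.$$

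Replacing $\alpha$ by $\alpha/3$ proves (3).

For any bounded Lipschitz $f_0$, the average in (4) is at most
$$\mathcal A_r|f-f_0|(X)+r\operatorname{Lip}(f_0)+|f-f_0|(X).$$
Such functions are dense in $L^q(\nu)$. Let $r\to0$, then $f_0\to f$, and then $\alpha\to0$. This proves (4). ∎

### S.2.2 Proof of Proposition 1

The second claim is (S.12) with $A=\chi$. For the first, (S.9)–(S.11) and $\log\omega_{\sqrt m}=O(m)$ give

$$\log\phi_X(r)=\log p_1(\xi)+O_{\mathbb P}(L),$$

where we identify $X'$ with $\xi$. Fact 3 in the proof of Lemma 2 and the bound $\mathbb E\{p_1(\xi)/p_0(\xi)\}\le1$ give

$$\log p_1(\xi(1))-O_{\mathbb P}(1)\le\log p_1(\xi)\le\log p_0(\xi)+O_{\mathbb P}(1).$$

For $s\in\{0,1\}$, let $g$ be the density of $U=(\lambda^{-1}\theta^i\xi_i(s))_{i=1}^L$. We have $\mathbb E|U|^2\le CL$ and $\mathsf H(U)\ge L\bar{\mathsf H}$. Since $\mathbb E\{\gamma_1(U)/g(U)\}\le1$, the negative part of $\log g(U)$ has expectation at most $CL$. The entropy bound then gives $\mathbb E|\log g(U)|\le CL$. By a change of variables,

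$$\log p_s(\xi(s))=\log g(U)-d\sum_{i=1}^L\log(\lambda\theta^{-i})=-\tfrac12dL^2\log(1/\theta)+O_{\mathbb P}(L).$$

The claim follows from $L\sim\log(1/r)/\log(1/\theta)$. ∎

### S.2.3 Proof of Theorem 2

Write $h=h_n$, $\phi=\phi_x(h)$, $K_t=K(\|X_t-x\|/h)$ and $S_n(x)=\sum_{t\le n}K_t$. By (A4), $h=n^{-o(1)}$. By Proposition 1, there is $a<\tau/(\tau+1)$ such that $\phi_X(h)\ge n^{-a}$ with probability tending to one.

Let $g:\chi\to[0,1]$ equal one on $B(x,h^-)$, vanish outside $B(x,h)$, and have Lipschitz constant $\ell=h^{-1}\log(1/h)=n^{o(1)}$. The standard moment inequality for functional dependence (Wu, 2011) bounds the standard deviation of $\sum_{t\le n}g(X_t)$ by

$$\sqrt n\sum_{j\ge0}\big\|g(X_0)-g(X_0^{(j)})\big\|_{L^2}\le C\sqrt n\sum_{j\ge0}\min(\sqrt\phi,\ \ell j^{-\tau})\le C\sqrt n\,\ell^{1/\tau}\phi^{(1-1/\tau)/2}.$$

This is $o(n\phi)$, uniformly over $\phi\ge n^{-a}$. The mean of the sum is at least $n\phi_x(h^-)$. Since $K_t\ge C_1g(X_t)$, Proposition 1 shows that $S_n(X)/\{n\phi_X(h)\}$ is bounded away from zero in probability.

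For the numerator, split the errors according to whether $\sigma(X_t)\le T$. The terms with $\sigma(X_t)\le T$ are orthogonal martingale differences. We bound the other terms in $L^1$. This gives

$$\frac{\mathbb E\big|\sum_tK_t\{Y_t-\mu(x)\}\big|}{C_2\,n\phi}\le\mathcal A_h|\mu-\mu(x)|(x)+\frac T{\sqrt{n\phi}}+\mathcal A_h(\sigma\mathbf 1_{\sigma>T})(x).$$

At $x=X$, the first two terms tend to zero in probability, by (4) and because $n\phi_X(h)\to\infty$ in probability. By (3), the third is small in probability for large $T$, uniformly in small $h$. Dividing by the denominator completes the proof. ∎

### S.2.4 Proof of Theorem 3

We replace the ball by a Gaussian weight, under which a random neighbour has independent coordinates. We then separate its law from $\nu$, in the spirit of Kakutani (1948). Gaussian weights are also used for the counterexamples of Wang et al. (2026). The return to balls is a tilting argument of the type of Bahadur and Ranga Rao (1960).

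Let $P$ be the law (5). All histories below have coordinates in $[0,1]$. For $\epsilon>0$, put

$$g_\epsilon(x,y)=e^{-(x-y)^2/(2\epsilon^2)},\qquad u_\epsilon(x)=\int g_\epsilon(x,y)P(dy),\qquad Q_\epsilon(x,dy)=\frac{g_\epsilon(x,y)P(dy)}{u_\epsilon(x)} .$$

On any interval $I$ of length $\epsilon$, we have $u_\epsilon\ge e^{-1/2}P(I)$. Summing over a partition into such intervals gives

$$\sup_y\int\Big(1+\frac{|x-y|^6}{\epsilon^6}\Big)\frac{g_\epsilon(x,y)}{u_\epsilon(x)}\,P(dx)\le C.\tag{S.13}$$

For $0<\delta\le1$, put $\epsilon_l=\delta\theta^{-l}$ and $L=\#\{l\ge0:\epsilon_l\le1\}$, and define

$$\Pi_x=\bigotimes_{l\ge0}Q_{\epsilon_l}(x_l,\cdot),\qquad\mathcal E(x,y)=\sum_{l<L}(x_l-y_l)^2/\epsilon_l^2 .$$

Let $U$ have law $\nu$, and let $V$ have conditional law $\Pi_U$. The pairs $(U_l,V_l)$ are independent. With $C_3=(1-\theta^2)^{-1}$, we have $0\le\|x-y\|^2/\delta^2-\mathcal E(x,y)\le C_3$. Hence $B^-\subset B(x,r)\subset B^+$, where

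$$B^+=\{y:\mathcal E(x,y)\le r^2/\delta^2\},\qquad B^-=\{y:\mathcal E(x,y)\le r^2/\delta^2-C_3\}.$$

Call $r$ *matched* to $\delta$ if $|r^2/\delta^2-\mathbb E\mathcal E(U,V)|\le\sqrt L$. The radius $r(\delta)=(\mathbb E\|U-V\|^2)^{1/2}$ is continuous in $\delta$, and is matched to $\delta$ when $\delta$ is small.

**Lemma 5.** *We have $r(\delta)^2\asymp L\delta^2$ as $\delta\to0$. Given $\alpha>0$, there is a constant $C$ such that, for all small $\delta$, there is a set $G$ with $\nu(G)\ge1-\alpha$ on which*

$$\nu(E\cap B^+)\le C\,\Pi_x(E)\,\nu(B^-).$$

*This holds for every matched $r$ and every Borel set $E$ determined by the even coordinates $l<L$. For any fixed $j$ and all sufficiently small $\delta$, the set $G$ can be taken to depend only on the coordinates $l<L-j$, with $C$ independent of $j$.*

*Proof.* Under $\Pi_x$, the summands of $\mathcal E$ are independent. Denote their means, variances and third moments by $m_l(x_l)$, $s_l^2(x_l)$ and $t_l(x_l)$. By (S.13), $\mathbb Et_l(U_l)\le C$.

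The density $p$ equals $\pi_0$ on $(1/3,2/3)$. So, uniformly for $x_l\in[0.4,0.6]$, the moments of the summand converge to those of $\chi_1^2$ as $\epsilon_l\to0$. In particular, $\mathbb E\mathcal E(U,V)\asymp L$, which is the first claim.

By the Chebyshev and Markov inequalities, there is a set $G$ of measure at least $1-\alpha$ on which

$$\Big|\sum_{l<L}m_l-\mathbb E\mathcal E(U,V)\Big|\le C\sqrt L,\qquad\sum_{l<L}t_l\le CL,\qquad\sum_{l<L,\ l\text{ odd}}s_l^2\ge cL .$$

The last $j$ summands are bounded by $\theta^{-2j}$. For small $\delta$ they can therefore be omitted when defining $G$.

Fix $x\in G$. By the Berry–Esseen theorem, the distribution functions under $\Pi_x$ of $\mathcal E$ and of its odd part are each within $CL^{-1/2}$ of a normal distribution function with variance of order $L$. Put $\ell=r^2/\delta^2$, which is within $C\sqrt L$ of the mean of $\mathcal E$. For a large constant $T$, all large $L$ and every unit interval $I$, we get

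$$\Pi_x(\ell-C_3-T\le\mathcal E\le\ell-C_3)\ge L^{-1/2},\qquad\Pi_x(E\cap\{\mathcal E\in I\})\le CL^{-1/2}\,\Pi_x(E).$$

The second bound follows by conditioning on the even coordinates. On the first $L$ coordinates, $\nu$ is proportional to $e^{(\mathcal E-\ell)/2}\,\Pi_x$. Therefore

$$\frac{\nu(E\cap B^+)}{\nu(B^-)}\le Ce^{(C_3+T)/2}\,\Pi_x(E)\sum_{i\ge0}e^{-i/2}.\qquad∎$$

The next lemma shows that neighbours favour crowded places. For an integer $k_0$ to be fixed, put

$$w_k=\mathbb P(N\ge k+k_0),\qquad v_k=\sum_{j<k+k_0}\pi_j(2/3)^{k-j}.$$

Interchanging the sums shows that $\sum_kv_k<\infty$. For $\epsilon\le1$, define $k=k(\epsilon)$ by $3^{-k-1}<\epsilon\le3^{-k}$. Split $P=P'+P''$, where $P'$ consists of the terms $j\ge k+k_0$ in (5). Then $P'$ gives mass $w_k2^{-k}$ to each interval of $\mathcal C_k$, and $P''$ has density at most $(3/2)^kv_k$.

**Lemma 6.** *There are absolute constants $k_0,c_0,c,C$ with the following property. Call $\epsilon$ active if $k\ge k_0$ and $v_k\le c_0w_k$. For active $\epsilon$, there is a set $D_\epsilon=\{u_\epsilon>t\}$ with $t\ge cw_k2^{-k}$ such that*

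$$P(D_\epsilon)\le Cw_k,\qquad\int Q_\epsilon(x,D_\epsilon)P(dx)-P(D_\epsilon)\ge cw_k .$$

*Proof.* Let $\mathfrak c$ be the measure on $[0,\infty)$ whose restriction to each $[0,3^j]$ is $2^j$ times the Cantor measure dilated by $3^j$. For $z\in[1/3,1]$, put $\psi_z(x)=\int g_z(x,y)\,\mathfrak c(dy)$. The derivative $\psi_z'(x)$ is jointly continuous, and $\psi_z'(0)>0$. Hence there are $j_0\ge1$ and $\kappa>0$ such that, for all such $z$,

$$\min_{I'}\psi_z\ge\max_I\psi_z+4\kappa,\qquad I=[0,3^{-j_0}],\quad I'=[2\cdot3^{-j_0},3^{1-j_0}].$$

Put $z=3^k\epsilon$ and $\varpi=w_k2^{-k}$. Write $u_\epsilon=u'+u''$ according to the splitting of $P$. Let $a$ be the left endpoint of one of the $2^{k-k_0}$ intervals of $\mathcal C_{k-k_0}$.

Consider the image of $P'/\varpi$ under $y\mapsto3^k(y-a)$. It vanishes on $(-3^{k_0},0)$ and gives mass at most one to each interval $[i,i+1]$, $i\in\mathbb Z$. It also agrees with $\mathfrak c$ on the triadic intervals of length $3^{-k_0}$ inside $[0,3^{k_0}]$. For a sufficiently large $k_0\ge j_0$, therefore,

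$$|u'(a+3^{-k}x)/\varpi-\psi_z(x)|\le\kappa,\qquad0\le x\le1 .$$

Take $c_0=\kappa/3$. Then $u''\le3v_k2^{-k}\le\kappa\varpi$ and $u_\epsilon\le C\varpi$ everywhere. Put $t=\varpi(\max_I\psi_z+2\kappa)$. We have $u_\epsilon\le t$ on $a+3^{-k}I$, and $u_\epsilon\ge t+\kappa\varpi$ on $a+3^{-k}I'$. Each of these intervals has mass at least $2^{-j_0}\varpi$.

By the symmetry of $g_\epsilon$,

$$\int Q_\epsilon(x,D_\epsilon)P(dx)-P(D_\epsilon)=\int_{D_\epsilon^c}\int_{D_\epsilon}g_\epsilon(x,y)\Big\{\frac1{u_\epsilon(x)}-\frac1{u_\epsilon(y)}\Big\}P(dy)P(dx).$$

The integrand is nonnegative, and it is at least $c/\varpi$ on each of the above pairs of intervals. The integral is thus at least $c\,2^k\varpi=cw_k$.

Finally, $u'\ge\kappa\varpi$ on $D_\epsilon$, while $\int u'\,dP=\int u_\epsilon\,dP'\le C\varpi w_k$. Hence $P(D_\epsilon)\le Cw_k$. ∎

**Part (a).** Conditioning on $N$ gives $\mathsf H(Z_0)\ge-\log(3/2)\,\mathbb EN$, so (i) implies (ii). By Theorems 1 and 2, (ii) implies (iii) and (iv). It remains to show that (iii) and (iv) fail when $\mathbb EN=\infty$.

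Let $\mathcal S$ be the set of even $l<L$ for which $\epsilon_l$ is active, and put $\Sigma(\delta)=\sum_{l\in\mathcal S}w_{k(\epsilon_l)}$. As $l$ runs over all even indices below $L$, the integers $k(\epsilon_l)$ range from a bounded value up to order $L$, with bounded gaps and multiplicities. The sequence $w_k$ is nonincreasing, and the inactive indices contribute at most $C+C\sum_kv_k<\infty$. Therefore

$$\Sigma(\delta)\ge c\,\mathbb E\min(N,L)-C.\tag{S.14}$$

Consider the count $\sum_{l\in\mathcal S}\mathbf 1\{y_l\in D_{\epsilon_l}\}$. For both $y=U$ and $y=V$, it is a sum of independent Bernoulli variables. By Lemma 6 and (S.13), both means are at most $C\Sigma(\delta)$, and the second exceeds the first by at least $c\Sigma(\delta)$. Let $E_\delta$ be the set on which the count is at most the average of the two means. Bernstein's inequality gives

$$\nu(E_\delta^c)\le e^{-c\Sigma(\delta)},\qquad\int\Pi_x(E_\delta)\,\nu(dx)\le e^{-c\Sigma(\delta)}.\tag{S.15}$$

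If $\mathbb EN=\infty$, then $\Sigma(\delta)\to\infty$. Choose $\delta_j\to0$ with $\sum_je^{-c\Sigma(\delta_j)}\le1/2$, and put $A=\bigcap_jE_{\delta_j}$. Then $\nu(A)\ge1/2$, while Lemma 5 and (S.15) give $\mathcal A_{r(\delta_j)}\mathbf 1_A(X)\to0$ in probability. So (iii) fails.

For a fixed bandwidth $h$, the ergodic theorem gives
$$\limsup_n\hat\mu_n(X)\le(C_2/C_1)\,\mathcal A_h\mathbf 1_A(X)\quad\text{almost surely}.$$
A bandwidth sequence that runs through the values $r(\delta_j)$ slowly enough therefore satisfies (A4) and violates (iv).

**Part (b).** For large $j$, choose $\delta_j$ with $r(\delta_j)^2=e^{-\sqrt j}$. The corresponding $L_j$ is of order $\sqrt j$. If $r(\delta_{j+1})\le r\le r(\delta_j)$, then

$$|r^2-r(\delta_j)^2|/\delta_j^2\le CL_jj^{-1/2}\le C,$$

so $r$ is matched to $\delta_j$. By (S.14), $\Sigma(\delta_j)/\log j\to\infty$. Hence $A=\bigcap_{j\ge j_1}E_{\delta_j}$ has measure at least $1-\alpha$ when $j_1$ is large.

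Given $h_n\to0$, choose $j=j(n)\to\infty$ with $h_n$ matched to $\delta_j$. Split the sample times into residue classes modulo $L_j$. Within a class, the blocks formed by the first $L_j$ coordinates of the $X_t$ are independent. The contribution of time $t$ to $\hat\mu_n(x)$ is at most

$$\frac{C_2}{C_1}\,\frac{\mathbf 1\{X_t\in E_{\delta_j}\cap B^+\}}{1+\#\{s\ne t\text{ in the class of }t:\ X_s\in B^-\}} .$$

A binomial variable $S$ with parameters $(i-1,u)$ satisfies $\mathbb E(1+S)^{-1}\le1/(iu)$. Each class therefore contributes at most $(C_2/C_1)\,\nu(E_{\delta_j}\cap B^+)/\nu(B^-)$ in expectation. Lemma 5 and (S.15) give

$$\int_G\mathbb E\hat\mu_n(x)\,\nu(dx)\le CL_je^{-c\Sigma(\delta_j)}\to0 .$$

Since $\nu(G)$ can be taken arbitrarily close to one, $\hat\mu_n(X)\to0$ in probability.

**Part (c).** Here $\mathbb EN<\infty$, $w_k\sim k^{-2}$ and $v_k=O(k^{-3})$. Thus (A1) holds and every small $\epsilon$ is active. Let $\mathcal N_k$ and $\mathcal N_k^+$ be the neighbourhoods of $\mathcal C_k$ of radii $\sqrt k\,3^{-k}$ and $2\sqrt k\,3^{-k}$. Since $P''(\mathcal N_k^+)\le C\sqrt k\,v_k=o(w_k)$,

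$$P(\mathcal C_k)\sim P(\mathcal N_k)\sim P(\mathcal N_k^+)\sim w_k .$$

Consider a coordinate $l$ with $\epsilon_l=\epsilon\to0$. Every triadic interval of length $3^{-k}$ has mass at most $2w_k2^{-k}$, and $u_\epsilon\ge cw_k2^{-k}$ on $\mathcal C_k$. Gaussian decay then gives

$$\mathbb P(V_l\notin\mathcal N_k\mid U_l\in\mathcal C_k)\to0.\tag{S.16}$$

Outside $\mathcal N_k$, we have $u_\epsilon=o(w_k2^{-k})$ uniformly, so $D_\epsilon\subset\mathcal N_k$. By (S.13),

$$\mathbb P(V_l\in D_\epsilon,\ U_l\notin\mathcal C_k)\le P(\mathcal N_k^+\setminus\mathcal C_k)+Ck^{-3}P(D_\epsilon)=o(w_k).$$

Lemma 6 now yields a constant $c_1>0$ such that, for all small $\epsilon$,

$$\mathbb P(V_l\in D_\epsilon\mid U_l\in\mathcal C_k)\ge P(D_\epsilon\mid\mathcal N_k)+2c_1.\tag{S.17}$$

Take a block of $M$ consecutive even coordinates starting at $l_0$, and put $\delta=\epsilon_*\theta^{l_0}$. The scales in the block do not depend on $l_0$. With $k_l=k(\epsilon_l)$ and $l$ ranging over the block, define

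$$E=\bigcap_l\{x_l\in\mathcal C_{k_l}\},\qquad
F=\bigcap_l\{y_l\in\mathcal N_{k_l}\}\cap\Big\{\sum_l\big[\mathbf 1_{D_{\epsilon_l}}(y_l)-P(D_{\epsilon_l}\mid\mathcal N_{k_l})\big]\ge c_1M\Big\}.$$

Given $\varepsilon>0$, choose $M$ large and then $\epsilon_*$ small. Hoeffding's inequality, (S.16) and (S.17) give

$$\nu(F)\le\varepsilon\,\nu(E),\qquad\mathbb P(V\notin F\mid U\in E)\le\varepsilon .$$

The number $L-l_0$ is fixed. For large $l_0$ we can therefore apply Lemma 5 to $F^c$, with $\alpha=1/20$ and with $G$ independent of the block. For small $\varepsilon$, it shows that $\mathcal A_{r(\delta)}\mathbf 1_F\ge1/2$ on $E$, except on a subset of measure at most $(1/20+2C\varepsilon)\nu(E)\le\nu(E)/10$.

We finish by independent repetition, as in Stein (1961). Take $\lceil1/\nu(E)\rceil$ disjoint blocks, all with large $l_0$. The corresponding sets $F$ have a union $F^*$ of measure at most $2\varepsilon$. The sets $E$ are independent, so their union has measure at least $1-e^{-1}$. The exceptional subsets have total measure at most $1/5$. Thus, on a set of measure at least $2/5$, we have $\mathcal A_r\mathbf 1_{F^*}\ge1/2$ for some $r$ below any bound prescribed in advance.

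Repeat this construction with bounds tending to zero and with small values $\varepsilon_j$ satisfying $\sum_j\varepsilon_j\le1/10$. The union $A$ of the resulting sets $F^*$ has $\nu(A)\le1/5$. By the reverse Fatou lemma, $\limsup_{r\to0}\mathcal A_r\mathbf 1_A\ge1/2$ on a set of measure at least $2/5$. Convergence to $\mathbf 1_A$ therefore fails on a set of measure at least $1/5$. ∎
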